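# Query complexity of $k$-stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching on $n$ agents is *$k$-stable* if every other matching is preferred to it by fewer than $k$ agents. Aziz, Csáji and Cseh (2023) find a $cn$-stable matching in the marriage model in linear time for every $c>\frac12$. We prove that on complete lists, no fixed $c<1$ admits a sublinear algorithm, and we determine how the cost falls as $k$ approaches $n$. Let preferences be strict, let $k>\frac n2$, and put $t=n-k+1$. If lists are complete and $t$ is at least a large constant times $\sqrt n$, then finding a $k$-stable matching, where one exists, has randomized query complexity $\Theta(t^2)$. This holds in the marriage model with equal sides and in the roommates model. For marriage instances with equal sides and lists of length at most $d\le\frac n2$, the complexity is $\Theta(t^2d/n)$ whenever $t^2d/n$ is at least a large constant times $n$. The lower bounds are unconditional. For complete marriage instances, the lower bound also holds for two-party communication.

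## 1 Introduction

Computing a stable matching may require reading a constant fraction of all preferences. A mechanism designer who cannot collect that much information might settle for a weaker guarantee, for instance that no alternative matching wins the support of 99% of the agents. This guarantee tolerates a large number of blocking pairs, and it seems much easier to achieve than stability. We show that its worst-case cost is of the same order.

**Input types.** We consider two models, both with strict preferences.

- *Marriage model.* The agents are split into men and women, and each agent ranks agents of the other side.
- *Roommates model.* Any two agents may find each other acceptable.

Algorithms are randomized and have random access to the preference lists.

**Optimality condition.** Aziz et al. (2023) call a matching *$k$-stable* if there is no matching that at least $k$ of the $n$ agents prefer to it. Equivalently, every alternative leaves at least $t=n-k+1$ agents no better off. In the marriage model they reach every $k>\frac n2$ in $O(m)$ time, where $m$ is the number of acceptable pairs. They do so by computing a stable matching, whatever the value of $k$.

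We ask how much can be saved when $k$ is larger. Running the Gale–Shapley algorithm with only $t$ proposers takes $O(t^2)$ queries and yields a $k$-stable matching. Our main result is that on complete lists this is optimal up to a constant factor, once $t$ exceeds a large constant times $\sqrt n$. In fact, for every budget of $o(n^2)$ queries there is a distribution of instances on which any algorithm within the budget does almost as badly as possible. In expectation, all but $o(n)$ agents can be arranged into disjoint pairs that block its output.

**Structure of the paper and techniques.** Section 2 reviews earlier work, and Section 3 defines the problems and lists our results. Section 4 treats the marriage model and contains the main proof. Section 5 treats the roommates model, and Section 6 lists open questions. Our hard instances hide a sparse random graph of mutually attracted pairs in nearly identical preference lists. Their analysis combines information complexity, a union bound that remains valid after a protocol has inspected the input, and a counting argument for Hall violators.

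## 2 Related work

### 2.1 Majority stability and $k$-stability

Thakur (2021) introduced majority stability, which is the case $k=\frac{n+1}2$. Aziz et al. (2023) defined $k$-stability for general $k$. Besides their $O(m)$ algorithm for the marriage model, they prove that every roommates instance admits a $k$-stable matching for $k>\frac56n$. They also prove that deciding the existence of a $cn$-stable matching is NP-complete for fixed positive $c<\frac12$ in the marriage model and $c<\frac23$ in the roommates model. These hardness results concern values of $k$ for which a solution may fail to exist. We are not aware of an earlier lower bound on the number of queries needed to find a $k$-stable matching where its existence is guaranteed.

### 2.2 Lower bounds for stable matchings

Knuth (1976) asked whether a stable matching can be found in subquadratic time. Ng and Hirschberg (1990) proved an $\Omega(n^2)$ bound for deterministic algorithms that make the choice and rank queries defined in Section 3.1. Segal (2007) proved an $\Omega(n^2)$ bound for deterministic and nondeterministic communication.

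The closest work to ours is that of Gonczarowski et al. (2019). They show that randomized two-party protocols need $\Omega(n^2)$ bits, even if the output may differ from a stable matching in a fixed fraction $\varepsilon<\frac12$ of its pairs. We borrow their idea of embedding set disjointness into the preferences of the two sides.

Our Theorem 3 implies this result of theirs. In such an output, every blocking pair contains one of the at most $\varepsilon n$ agents whose partner has changed. By Observation 1 below, the output is therefore $cn$-stable for every $c>\frac12+\varepsilon$. A $cn$-stable matching, on the other hand, need not be close to a stable one: they give a matching that has a single blocking pair and shares no pair with any stable matching.

### 2.3 Almost stable matchings

Chou and Lu (2010) prove an $\Omega(n^2\log n)$ bound for finding a matching in which only a constant fraction of the agents lie in blocking pairs. Their bound applies to deterministic, non-interactive protocols in which each agent is a separate party. Ours allows randomization, interaction, and free communication within each side.

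Matchings with at most $\varepsilon m$ blocking pairs can be computed in few distributed rounds (Floréen et al., 2010; Ostrovsky and Rosenbaum, 2015; Chang and Chatterjee, 2026). That guarantee does not imply $cn$-stability, since $\frac n2$ blocking pairs can already cover all agents.

### 2.4 Tools

Lemma 6 adapts the analysis of set disjointness by Bar-Yossef et al. (2004). We apply it to events of small probability, in the spirit of Braverman and Moitra (2013). Lemma 7 uses the exponential mechanism of McSherry and Talwar (2007) to replace a maximum by a stable random choice, as Bassily et al. (2016) do in adaptive data analysis. Our roommates algorithm is a local version of the rounding of stable partitions by Aziz et al. (2023).

## 3 Preliminaries

### 3.1 Input

Each of the $n$ agents has a strictly ordered list of acceptable partners. Acceptability is mutual, and being unmatched is worse than having any acceptable partner. A marriage instance is *balanced* if both sides have $\frac n2$ agents. Lists are *complete* if they contain the entire other side in the marriage model, or all other agents in the roommates model.

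An algorithm knows the agents and, in the marriage model, their sides. It learns the preferences through three kinds of queries.

- A *choice query* returns the $i$th entry of an agent's list, or reports that there is none.
- A *rank query* returns the position of one agent in the list of another, or reports that the pair is unacceptable.
- A *Boolean query* is an arbitrary yes/no question about the list of one agent.

Our algorithms use only the first two kinds, and our lower bounds allow all three.

For the marriage model we also consider communication protocols. Alice holds the lists of all men, Bob holds the lists of all women, and they share random coins. The output is a function of the coins and of the *transcript*, that is, the string of bits exchanged.

Logarithms are to base 2 unless written $\ln$, and $[r]=\{1,\dots,r\}$.

### 3.2 Optimality

An agent *improves* in $M'$ over $M$ if they strictly prefer their partner in $M'$ to their situation in $M$. A matching $M$ is

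- *$k$-stable* if fewer than $k$ agents improve in any matching $M'$;
- *stable* if it has no *blocking pair*, that is, no two agents who would both improve by being matched to each other.

Let $\beta(M)$ be the largest number of pairwise disjoint blocking pairs of $M$. Throughout, $k$ is an integer and $t=n-k+1$.

**Observation 1.** *If $M$ is $k$-stable, then $n-2\beta(M)\ge t$. For any $M$, at most $\frac n2+\beta(M)$ agents improve in any one matching.*

*Proof.* In a matching formed by $\beta(M)$ disjoint blocking pairs, $2\beta(M)$ agents improve. Thus $k$-stability gives $2\beta(M)\le k-1$. For the second statement, every improving agent is matched in $M'$. This matching has at most $\frac n2$ pairs, and at most $\beta(M)$ of them contain two improving agents. ∎

The following two-sided variant of Example 1 of Aziz et al. (2023) shows the mechanism behind our lower bound.

**Example (Almost all agents may block at once).** Let all men have the list $w_1\succ w_2\succ\dots\succ w_{n/2}$, and let each woman $w_i$ rank the man $u_i$ last in her complete list. The matching formed by the pairs $(u_i,w_i)$ is blocked by all pairs $(u_{i+1},w_i)$. These pairs are disjoint and cover $n-2$ agents.

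### 3.3 Our problems and contribution

> **Find $k$-stable**
> *Input:* Query access to an instance on $n$ agents that admits a $k$-stable matching, where $\frac n2<k\le n$.
> *Task:* Output a $k$-stable matching.

An algorithm or protocol *solves* this problem on a class of instances if it succeeds with probability at least $\frac12$ on each of them. Its *cost* is the maximum over the instances of the expected number of queries or bits. Table 1 lists our results. There and below, $K$ is a sufficiently large absolute constant.

| Instances | Condition | Queries | Upper bound | Lower bound |
|---|---|---|---|---|
| Balanced marriage, complete lists | $t^2\ge Kn$ | $\Theta(t^2)$ | Theorem 2 | Theorem 3 |
| Balanced marriage, lists of length at most $d\le\frac n2$ | $t^2d\ge Kn^2$ | $\Theta(t^2d/n)$ | Theorem 2 | Theorem 9 |
| Roommates, complete lists | $t^2\ge Kn$ | $\Theta(t^2)$ | Theorem 10 | Theorem 11 |

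*Table 1: The query complexity of Find $k$-stable for $k>\frac n2$ and $t=n-k+1$.*

The conditions exclude only those cases in which the displayed bound is $O(n)$. We prove no lower bound for these cases.

## 4 The marriage model

We give the algorithm in Section 4.1 and prove its optimality in Section 4.2.

### 4.1 Upper bound

**Theorem 2.** *For every $k>\frac n2$, a $k$-stable matching in a marriage instance can be found with $O(t^2)$ queries. If all lists have length at most $d$, then a randomized algorithm that never errs makes $O(n+t^2d/n)$ queries in expectation.*

*Proof.* Suppose that there are at least $\frac n2$ men. Since $t\le\lceil n/2\rceil$, we can choose a set $S$ of $t$ men. Run the algorithm of Gale and Shapley (1962) with only the men of $S$ proposing, and let $M$ be the outcome.

No man of $S$ is in a blocking pair, because every woman he prefers to his outcome has rejected him for a better man. So in any matching $M'$, each man of $S$ is unmatched or belongs to a pair that contains an agent who does not improve. Distinct men belong to distinct pairs. Hence at least $t$ agents do not improve, and $M$ is $k$-stable.

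A woman who has received a proposal stays engaged. The set $T$ of such women therefore has size at most $t$, and there are at most $t^2$ proposals. Each takes a constant number of queries.

For the second bound, choose $S$ uniformly at random. Let $X_w$ be the number of men of $S$ acceptable to the woman $w$. This variable is hypergeometric, and its mean and variance are at most $\mu=2td/n$. For $X\ge2\mu$ we have $4\mu(X-2\mu)\le(X-\mu)^2\le(X-\mathbb EX_w)^2$. It follows that $\mathbb E\max\{X_w-2\mu,0\}\le\frac14$. The number of proposals is at most
$$\sum_{w\in T}X_w\le2\mu t+\sum_w\max\{X_w-2\mu,0\},$$
and the expectation of the right side is at most $4t^2d/n+\frac n4$. ∎

After $O(n)$ initialization, each proposal takes constant time. Simulating the queries also gives a protocol with $O(t^2\log n)$ bits.

### 4.2 Lower bound

#### 4.2.1 Complete preferences

**Theorem 3.** *Let $n$ be even, $k>\frac n2$ and $t^2\ge Kn$. On balanced marriage instances with complete lists, every randomized algorithm that solves Find $k$-stable has cost $\Omega(t^2)$ queries, and every randomized protocol that solves it has cost $\Omega(t^2)$ bits.*

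We describe the instances for arbitrary $n$, so that they can be reused in Section 5.

**The agents.** Put $q=\lfloor n/6\rfloor$. There are $3q$ *core men*, divided into triples $U_1,\dots,U_q$, and $3q$ *core women*, divided into triples $W_1,\dots,W_q$. The remaining at most five agents are *spare*.

Label the members of each triple by $\mathbb Z_3$, and fix a *shift* $\sigma_{ij}\in\mathbb Z_3$ for all $i,j\in[q]$. The pair formed by man $a$ of $U_i$ and woman $b$ of $W_j$ has *type* $b-a-\sigma_{ij}\in\mathbb Z_3$. Thus a core agent has exactly one pair of each type with each triple of the other side. Pairs of type 0 are called *open*, and $E$ denotes the set of open pairs.

**Lemma 4.** *For $n\ge3$, the shifts can be chosen so that there are at least $|A||B|/6$ open pairs between any set $A$ of core men and any set $B$ of core women with $|A|,|B|\ge300\ln n$.*

*Proof.* Choose the shifts independently and uniformly. Fix sets $A$ and $B$ of sizes $a,b\ge300\ln n$. The number of open pairs between them has mean $ab/3$. It is a sum of independent variables with values in $[0,3]$, one for each shift. By the Chernoff bound, it is below $ab/6$ with probability at most $e^{-ab/72}\le n^{-2(a+b)}$. There are at most $n^{a+b}$ choices of sets of these sizes, and $\sum_{a,b\ge1}n^{-(a+b)}<1$. ∎

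We fix such shifts. They are known to the algorithm.

**The preferences.** The instance $I(x,y)$ is determined by two vectors $x,y\in\{0,1\}^E$. Every core agent *likes* exactly one member of each triple of the other side.

- Let $e$ be the open pair of a man with $W_j$. If $x_e=1$, he likes the woman in $e$. Otherwise he likes the woman of $W_j$ with whom he has type 1.
- Let $e$ be the open pair of a woman with $U_i$. If $y_e=1$, she likes the man in $e$. Otherwise she likes the man of $U_i$ with whom she has type 2.

A core agent ranks the liked member of the $j$th triple in position $j$. The other two members of that triple take positions $q+2j-1$ and $q+2j$, in the order of their labels. Any further acceptable agents follow in a fixed order. The spare agents rank their acceptable partners by one fixed order of all agents. Two properties are immediate.

**(P1)** The answer to a choice or rank query depends on at most one bit of $x$ or $y$. Hence, if Alice holds $x$ and Bob holds $y$, they can simulate a query algorithm with at most one bit per query.

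**(P2)** A man and a woman like each other if and only if they form an open pair $e$ with $x_e=y_e=1$.

We call the pairs in (P2) *hidden* and denote their set by $H$.

**The distribution.** Let $s\ge\sqrt n$ be a real parameter and put $p=\min\{\frac12,4000/s\}$. Independently for each $e\in E$, draw a state $D_e$ and the two bits of $e$ as follows.

| State $D_e$ | Probability | $x_e$ | $y_e$ |
|---|---|---|---|
| $\star$ | $p$ | $1$ | $1$ |
| $\mathrm m$ | $(1-p)/2$ | $0$ | uniform |
| $\mathrm w$ | $(1-p)/2$ | uniform | $0$ |

Thus $H=\{e:D_e=\star\}$. Theorem 3 and our other lower bounds all follow from one inequality.

**Proposition 5.** *There is an absolute constant $K_0$ with the following property. For all $n$ and $s\ge\sqrt n$, if a protocol exchanges $C$ bits in expectation under this distribution and outputs a matching $M$ of $I(x,y)$, then*
$$\mathbb E\,[\,n-2\beta(M)\,]\le K_0\Bigl(s+\frac Cs\Bigr).$$

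The proof needs three lemmas. In the first two, $\Pi$ is the transcript of a deterministic protocol, and $C$ is its expected length. The first lemma says that a short transcript is insensitive to whether a typical open pair is hidden.

**Lemma 6.** *For each $e\in E$, let $f_e\in[0,1]$ be a function of $\Pi$ and $H\setminus\{e\}$. Put*
$$F_1=\sum_{e\in E}\mathbb E[f_e\mid e\in H],\qquad F_0=\sum_{e\in E}\mathbb E[f_e\mid e\notin H].$$
*Then $F_1\le2F_0+64C$ and $F_0\le2F_1+64C$.*

*Proof.* We use the Hellinger distance $h$, defined by
$$h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}=\frac12\sum_\pi\Bigl(\sqrt{P(\pi)}-\sqrt{P'(\pi)}\Bigr)^2 .$$
It is a metric, and $h^2$ is convex in each argument. If a uniform bit decides whether a sample is drawn from $P$ or from $P'$, then the mutual information between the bit and the sample is at least $h^2(P,P')$ (Lin, 1991; Bar-Yossef et al., 2004).

Fix $e$ and the states $D_{-e}$ of all other open pairs. Let $P_{ab}$ be the resulting distribution of $\Pi$ when $(x_e,y_e)=(a,b)$. Put
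$$\eta_e=h^2(P_{00},P_{01})+h^2(P_{00},P_{10}),$$
which is a function of $D_{-e}$.

Transcripts form a prefix-free set, so the entropy of $\Pi$ is at most $C$. Given the vector $D$ of all states, the pairs $(x_e,y_e)$ are independent. Therefore
$$C\ge\mathrm I(x,y;\Pi\mid D)\ge\sum_e\mathrm I(x_e,y_e;\Pi\mid D)\ge\frac{1-p}2\sum_e\mathbb E\eta_e\ge\frac14\sum_e\mathbb E\eta_e.\tag{1}$$

Given $D_{-e}$, the other bits of Alice are independent of the other bits of Bob. The inputs that produce a given transcript form a product set. Hence $P_{ab}(\pi)=\varphi_a(\pi)\psi_b(\pi)$ for suitable functions $\varphi_a$ and $\psi_b$. It follows that $P_{00}P_{11}=P_{01}P_{10}$ pointwise, and so
$$h(P_{00},P_{11})=h(P_{01},P_{10})\le\sqrt{2\eta_e}.$$

Conditioned on $e\in H$, the transcript has distribution $P_{11}$. Conditioned on $e\notin H$, it has distribution $\bar P=\frac12P_{00}+\frac14P_{01}+\frac14P_{10}$. Convexity gives $h^2(\bar P,P_{00})\le\eta_e/4$. By the triangle inequality,
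$$h^2(\bar P,P_{11})\le\bigl(\tfrac12+\sqrt2\bigr)^2\eta_e\le4\eta_e.$$

Any two distributions satisfy $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise. So $\mathbb E_Pf\le2\,\mathbb E_{P'}f+4h^2(P,P')$ whenever $0\le f\le1$. With $D_{-e}$ fixed, $f_e$ is a function of $\Pi$ alone. Apply the last inequality to $\bar P$ and $P_{11}$ in either order, average over $D_{-e}$, and sum over $e$. By (1), the error terms add up to at most $16\sum_e\mathbb E\eta_e\le64C$. ∎

If a set $Q\subseteq E$ is fixed in advance, it avoids $H$ with probability at most $e^{-p|Q|}$. The next lemma extends the resulting union bound to families of sets chosen by the protocol, at an additive cost of $O(pC)$.

**Lemma 7.** *Suppose that each transcript determines a finite list of sets $Q_i\subseteq E$ and numbers $L_i$ with $\sum_i2^{-L_i}\le1$. Let*
$$\Gamma=\max\Bigl(\{0\}\cup\bigl\{\tfrac p5|Q_i|-L_i:\ Q_i\cap H=\emptyset\bigr\}\Bigr).$$
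*Then $\mathbb E\Gamma\le1+13pC$.*

*Proof.* Add the empty set to the list with $L_i=0$, and put $\rho_i=2^{-L_i-1}$. Then $\sum_i\rho_i\le1$. For $J\subseteq E$ define
$$Z(J)=\sum_i\rho_i\,2^{\frac p5|Q_i|-|Q_i\cap J|},\qquad\mu_J(i)=\frac{\rho_i\,2^{\frac p5|Q_i|-|Q_i\cap J|}}{Z(J)}.$$
Keeping a single term of the sum shows that $\Gamma\le1+\log Z(H)$.

Given $\Pi$ and $H$, draw $i$ from $\mu_H$ and put $Q=Q_i$. For every $i$,
$$\log Z(H)=\tfrac p5|Q_i|-|Q_i\cap H|-\log\frac{\mu_H(i)}{\rho_i}.$$
Since $\sum_i\rho_i\le1$, Jensen's inequality gives $\sum_i\mu_H(i)\log(\mu_H(i)/\rho_i)\ge0$. Thus
$$\mathbb E\log Z(H)\le\tfrac p5\,\mathbb E|Q|-\mathbb E|Q\cap H|.\tag{2}$$

We apply Lemma 6 to $f_e=\sum_{i:\,e\in Q_i}\mu_{H\setminus\{e\}}(i)$. If $e\notin H$, then $f_e=\Pr[e\in Q\mid\Pi,H]$. If $e\in H$, then removing $e$ from $H$ at most doubles each weight and does not decrease $Z$. In that case $f_e\le2\Pr[e\in Q\mid\Pi,H]$. Consequently,
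$$\mathbb E|Q\setminus H|\le F_0\le2F_1+64C\le\frac4p\,\mathbb E|Q\cap H|+64C.$$
This yields $p\,\mathbb E|Q|\le5\,\mathbb E|Q\cap H|+64pC$. So the right side of (2) is at most $13pC$. ∎

We will apply Lemma 7 to the sets that violate Hall's condition in a graph of blocking pairs. A union bound over arbitrary sets would lose a logarithmic factor. The third lemma avoids this loss by finding, inside any violator, a large part that has a short description.

**Lemma 8.** *Let $n\ge4$ and $1\le r\le n$. For all integers $g\in[r]$ and $2\le j\le\log n$ there is a family $\mathcal B_{g,j}$ of pairs $(A,B)$ of subsets of $[r]$, such that the following hold.*

1. *$|\mathcal B_{g,j}|\le3n\cdot2^{5jg}$.*
2. *Every $(A,B)\in\mathcal B_{g,j}$ satisfies $\max B<\min A$, $\ \min\{|A|,|B|\}\ge g/(2j^2)$, and $|A||B|\ge jg^2/16$.*
3. *If $S,T\subseteq[r]$ and $\delta=|S|+|T|-r\ge2$, then some $\mathcal B_{g,j}$ with $g\ge(\delta-1)/2$ contains a pair with $A\subseteq S$ and $B\subseteq T$.*

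*Proof.* All intervals below consist of integers. Let $\mathcal B_{g,j}$ contain those pairs of subsets of $[r]$ that satisfy point 2 and have one of the following forms for some $z\in[r]$.

- (a) $A\subseteq(z,z+4g]$ and $B\subseteq(z-4g,z]$.
- (b) $A$ consists of at most $g$ elements of $(z+2^jg,z+2^{j+1}g]$, and $B$ consists of all but at most $2g$ elements of $(z,z+2^jg]$.
- (c) $B$ consists of at most $g$ elements of $(z-2^{j+1}g,z-2^jg]$, and $A$ consists of all but at most $2g$ elements of $(z-2^jg,z]$.

For a given $z$, form (a) allows at most $2^{8g}\le2^{5jg}$ pairs. A set of size $L$ has at most $(eL/a)^a$ subsets of size at most $a$, for $1\le a\le L$. So forms (b) and (c) each allow at most $(e2^j)^g(e2^{j-1})^{2g}\le2^{5jg}$ pairs. This proves point 1.

For point 3, put $F(z)=|S\cap(z,r]|$ and $G(z)=|T\cap[1,z]|$. The difference $F-G$ is positive at $0$, is nonpositive at $r$, and drops by at most 2 in each step. Let $z$ be the first point with $F(z)\le G(z)$, and put $g=F(z)$. Then $g\le G(z)\le g+1$. With $a=|[1,z]\setminus S|$ and $b=|(z,r]\setminus T|$, we have
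$$\delta=F(z)+G(z)-a-b\le2g+1-a-b.$$
Hence $g\ge(\delta-1)/2$ and $a,b\le2g$.

If both $S\cap(z,z+4g]$ and $T\cap(z-4g,z]$ have at least $g/2$ elements, they form a pair of form (a) in $\mathcal B_{g,2}$. Otherwise, more than $g/2$ elements of $S$ exceed $z+4g$, or more than $g/2$ elements of $T$ are at most $z-4g$.

Consider the first case. Since $\sum_{j\ge2}j^{-2}<1$, there is a $j\ge2$ for which $(z+2^jg,z+2^{j+1}g]$ contains at least $g/(2j^2)$ elements of $S$. In particular, $z+2^jg<r$ and $j\le\log n$. Let $A$ consist of $\lceil g/(2j^2)\rceil$ of these elements, and let $B=T\cap(z,z+2^jg]$. The set $B$ misses at most $b\le2g$ elements of its interval, so $|B|\ge2^{j-1}g$. As $2^{j+2}\ge j^3$ for all integers $j\ge2$,
$$|A||B|\ge\frac{2^jg^2}{4j^2}\ge\frac{jg^2}{16}.$$
Thus $(A,B)$ belongs to $\mathcal B_{g,j}$, with form (b). The second case is symmetric. It uses $a\le2g$ and gives a pair of form (c). ∎

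*Proof of Proposition 5.* The inequality is linear in $C$, so we may fix the coins and assume that the protocol is deterministic. By increasing $K_0$, we may also assume that $n$ is large enough for
$$\sqrt n\ge8000,\qquad\frac{\sqrt n}{2\log^2n}\ge300\ln n,\qquad2\sqrt n\ge\log(6n^3).\tag{3}$$
In particular, $p=4000/s$.

Remove from $M$ every pair that does not consist of a core man and a core woman. Complete the rest, by a fixed rule, to a perfect matching $M^*$ between the core men and the core women. No core agent is worse off in $M^*$ than in $M$. So a pair of core agents that blocks $M^*$ also blocks $M$.

Extend the protocol by letting Alice and Bob announce, for each core agent, whether that agent likes their partner in $M^*$. The extended protocol has expected length $C'\le C+n$, and we apply Lemmas 6 and 7 to it. By (P2), its transcript determines a partition of $M^*$ into three parts:

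- $M^*\cap H$;
- $M_1$, the pairs in which the woman does not like the man;
- $M_2$, the remaining pairs, in which the man does not like the woman.

**Claim.** *$\mathbb E|M^*\cap H|\le p(2n+64C')$.*

*Proof:* Let $f_e$ be the indicator of $e\in M^*$. Then $\mathbb E|M^*\cap H|=pF_1$ and $F_0\le|M^*|/(1-p)\le n$. Now apply Lemma 6. ■

Write $M_1=\{(u_1,w_1),\dots,(u_\ell,w_\ell)\}$, ordered so that the indices of the women's triples are nondecreasing.

**Claim.** *If $b<a$ and $(u_{a+2},w_b)\in H$, then this pair blocks $M^*$.*

*Proof:* The woman $w_b$ likes $u_{a+2}$ and does not like her partner $u_b$, so she prefers $u_{a+2}$. The sequence $w_b,\dots,w_{a+2}$ contains at least four women, so $w_b$ lies in an earlier triple than $w_{a+2}$. The man $u_{a+2}$ likes $w_b$. He therefore ranks her above every woman of a later triple, including his partner $w_{a+2}$. ■

Put $r=\max\{\ell-2,0\}$. Let $G_1$ be the bipartite graph on two copies of $[r]$ that joins $a$ on the left to $b$ on the right whenever $b<a$ and $(u_{a+2},w_b)\in H$. Let $r-\delta_1$ be the size of its largest matching. By the last claim, the agents of $M_1$ contain at least $|M_1|-2-\delta_1$ disjoint blocking pairs. Define $G_2$ and $\delta_2$ from $M_2$ in the same way, with men and women interchanged.

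We now specify the list for Lemma 7. Consider the families of Lemma 8 for $M_1$, and keep those with $g\ge s$. For each $(A,B)\in\mathcal B_{g,j}$, put on the list the set $Q$ of open pairs between $\{u_{a+2}:a\in A\}$ and $\{w_b:b\in B\}$, with
$$L=5jg+\log(6n^3).$$
Do the same for $M_2$. This list depends only on the transcript. There are at most $n$ values each of $g$ and $j$, so point 1 of Lemma 8 gives $\sum2^{-L}\le1$. Let $\Gamma$ be as in Lemma 7.

**Claim.** *Both $\delta_1$ and $\delta_2$ are at most $2s+1+\Gamma$.*

*Proof:* By symmetry it suffices to consider $\delta_1$, and we may assume that $\delta_1\ge2s+1$. By Kőnig's theorem, $G_1$ has an independent set consisting of a left part $S$ and a right part $T$ with $|S|+|T|=r+\delta_1$. Lemma 8 gives a pair $(A,B)\in\mathcal B_{g,j}$ with $A\subseteq S$, $B\subseteq T$ and $g\ge(\delta_1-1)/2\ge s$. Let $Q$ be the corresponding set on our list.

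Since $\max B<\min A$, a hidden pair in $Q$ would be an edge of $G_1$ between $S$ and $T$. Hence $Q\cap H=\emptyset$. By (3), both $A$ and $B$ have at least $300\ln n$ elements. Lemma 4 then gives $|Q|\ge|A||B|/6\ge jg^2/96$. Also by (3), $L\le6jg$. Therefore
$$\Gamma\ge\frac p5|Q|-L\ge\frac{4000}{480}\cdot\frac gs\cdot jg-6jg\ge2jg\ge\delta_1-1.\qquad■$$

The matchings $M_1$ and $M_2$ cover disjoint sets of agents. Thus
$$\beta(M)\ge3q-|M^*\cap H|-2(2s+3+\Gamma).$$
As $n\le6q+5$, the first claim and Lemma 7 yield
$$\mathbb E\,[\,n-2\beta(M)\,]\le17+8s+2p(2n+64C')+4(1+13pC').$$
With $p=4000/s$, $C'\le C+n$ and $n\le s^2$, the right side is $O(s+C/s)$. ∎

From now on, $K=32K_0^2$.

*Proof of Theorem 3.* Divide the spare agents evenly between the two sides, and make all lists complete. Put $s=t/(4K_0)$, so that $s\ge\sqrt n$. By (P1), it suffices to consider a protocol. Let $C$ be its cost.

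With probability at least $\frac12$ its output is $k$-stable, and then $n-2\beta(M)\ge t$ by Observation 1. Since $n-2\beta(M)$ is never negative, Proposition 5 gives
$$\frac t2\le K_0\Bigl(s+\frac Cs\Bigr)=\frac t4+\frac{K_0C}s.$$
Hence $C\ge t^2/(16K_0^2)$. ∎

Taking $s=\max\{\sqrt n,\sqrt C\}$ in Proposition 5 gives the stronger statement from the introduction. Against a budget of $C$ queries, disjoint blocking pairs cover all but $O(\sqrt n+\sqrt C)$ agents in expectation.

#### 4.2.2 Incomplete preferences

Because Proposition 5 is linear in $C$, it can be summed over independent markets.

**Theorem 9.** *Let $n$ be even, $d\le\frac n2$, $k>\frac n2$ and $t^2d\ge Kn^2$. On balanced marriage instances with lists of length at most $d$, every randomized algorithm that solves Find $k$-stable has cost $\Omega(t^2d/n)$.*

*Proof.* Split the agents into $\lceil n/(2d)\rceil\le n/d$ balanced markets with at most $2d$ agents each. Lists are complete within each market, and no other pair is acceptable. Put $s=td/(4K_0n)$. The assumption $t^2d\ge Kn^2$ gives $s\ge\sqrt{2d}$. Draw each market independently from the distribution of Proposition 5, with this value of $s$.

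Let $C_i$ be the expected number of queries to the lists of the $i$th market. Then $\sum_iC_i$ is at most the cost $C$ of the algorithm. Alice and Bob can generate all other markets from their shared coins. By (P1), the algorithm thus yields a protocol for the $i$th market that exchanges at most $C_i$ bits in expectation.

The quantity $\beta$ is additive over the markets. Summing Proposition 5 and using Observation 1, we obtain
$$\frac t2\le\mathbb E\,[\,n-2\beta(M)\,]\le K_0\Bigl(\frac{ns}d+\frac Cs\Bigr)=\frac t4+\frac{K_0C}s.$$
Hence $C\ge t^2d/(16K_0^2n)$. ∎

For fixed $c\in(\frac12,1)$ and $k=\lceil cn\rceil$, we have $t>(1-c)n$. Our instances have $m\le dn/2$ acceptable pairs. So for every $d$ with $K/(1-c)^2\le d\le\frac n2$, finding a $cn$-stable matching takes $\Omega((1-c)^2m)$ queries. The $O(m)$ bound of Aziz et al. (2023) is therefore optimal at all of these densities.

## 5 The roommates model

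### 5.1 Upper bound

We let each agent rank themself last. A *stable partition* is a permutation $\pi$ of the agents with two properties.

1. Each agent $a$ is either a fixed point or finds $\pi(a)$ acceptable, and $\pi(a)\succeq_a\pi^{-1}(a)$.
2. No acceptable pair $\{a,b\}$ satisfies both $b\succ_a\pi^{-1}(a)$ and $a\succ_b\pi^{-1}(b)$.

Tan (1991) proved that every instance with strict preferences has a stable partition, and that one can be found in polynomial time.

**Theorem 10.** *In the roommates model, Find $k$-stable can be solved deterministically with $O(t^2)$ queries. For $k>\frac56n$, the algorithm runs in polynomial time and succeeds on every instance.*

*Proof.* If $k\le\frac56n$, then $t>\frac n6$. We read all lists with $O(n^2)=O(t^2)$ queries and search exhaustively.

Now let $k>\frac56n$, so that $t\le\lceil n/6\rceil$. Choose a set $S$ of $\min\{6t,n\}$ agents, and call the other agents *outsiders*. For each $a\in S$, read the first $2|S|$ entries of $a$'s list, or the whole list if it is shorter. Let $G'$ be the graph of the pairs found in this way, and query the rank of each of its edges at both ends. This takes $O(t^2)$ queries. No two outsiders are adjacent in $G'$.

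Compute a stable partition $\pi$ of the instance restricted to $G'$. From each odd cycle of length at least three, *delete* one agent, choosing an outsider if the cycle has one. Match the remaining agents of each nontrivial cycle along that cycle, and call the result $M$. Every undeleted agent $a$ is at least as well off in $M$ as with $\pi^{-1}(a)$.

**Claim.** *If $\{a,b\}$ blocks $M$ and $a\in S$, then $a$ or $b$ is deleted.*

*Proof:* Suppose that neither is deleted. By property 2, $\{a,b\}$ is not an edge of $G'$. So $b$ comes after the first $2|S|$ entries of $a$'s list. These entries include more than $|S|$ outsiders. At most $|S|$ outsiders are moved by $\pi$, since $\pi$ maps them injectively into $S$. Thus one of these entries is a fixed point $z$. Property 2 for the edge $\{a,z\}$ gives $\pi^{-1}(a)\succeq_az\succ_ab$. So $a$ does not prefer $b$ to their partner in $M$, a contradiction. ■

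Let $S'$ be the set of undeleted members of $S$, and let $\Delta$ be the number of deleted agents. An odd cycle of length at least three contains $i\ge2$ members of $S$. It contributes $i-1$ to $|S'|-\Delta$ if it contains an outsider. Otherwise $i\ge3$, and it contributes $i-2$. In both cases the contribution is at least $i/3$. Every other member of $S$ contributes 1, so $|S'|-\Delta\ge|S|/3$.

In any matching $M'$, at least $|S|/3$ members of $S'$ are therefore not paired with a deleted agent. By the claim, each of them is unmatched or lies in a pair that does not block $M$. Such a pair contains at most two of them, and at least one of its agents does not improve. Hence at least $\lceil|S|/6\rceil\ge t$ agents do not improve, and $M$ is $k$-stable. ∎

### 5.2 Lower bound

**Theorem 11.** *Let $k>\frac n2$ and $t^2\ge Kn$. On roommates instances with complete lists, every randomized algorithm that solves Find $k$-stable has cost $\Omega(t^2)$.*

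*Proof.* Use the instances $I(x,y)$ with all pairs acceptable. Each core agent ranks the spare agents and their own side after position $3q$. Proposition 5 allows this.

Every such instance has a stable matching. Take a stable matching between the core men and the core women, which is perfect, and pair up the spare agents consecutively in their common order. By Observation 1, this matching is $k$-stable, so the algorithm must succeed on $I(x,y)$ with probability at least $\frac12$. The calculation in the proof of Theorem 3 now applies unchanged. ∎

## 6 Conclusion and open questions

With complete lists and $k>\frac n2$, ensuring that every alternative leaves $t$ agents no better off costs $\Theta(t^2)$ queries, provided that $t^2\ge Kn$. Relaxing majority stability to $cn$-stability for a fixed $c<1$ thus saves only a constant factor, which is of order $(1-c)^2$. In the marriage model, the best possible saving is already achieved by letting fewer agents propose.

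Our lower bound does not cover $t=o(\sqrt n)$. In that range, a perfect matching can contain more than $t$ hidden pairs by chance, and our proof cannot afford to discard them. We do not know whether $\Omega(t^2)$ queries remain necessary there.

Two further gaps remain. For communication, the bounds $\Omega(t^2)$ and $O(t^2\log n)$ differ by a logarithmic factor. For incomplete lists, Theorems 2 and 9 are tight in terms of the maximum list length, and it would be interesting to determine the complexity in terms of $n$, $t$ and $m$ alone.
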